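# The Error Floor of Federated Adversarial Learning without Exact Attacks: Perspective of Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation-independent guarantees for Federated Adversarial Learning (FAL) assume that the inner maximization is solved exactly, whereas clients can only evaluate the loss and its gradients. We determine the cost of removing this assumption. Our target is the modest one that practical training aims for: a model that is $\varepsilon$-stationary against some, possibly randomized, first-order stationary attack. For $\beta$-smooth non-convex losses and attack radius $\delta$, we prove that the worst-case number of queries is $\exp(\Theta(\beta^2\delta^2/\varepsilon^2))$, up to a polynomial factor. Equivalently, the best error achievable with a large budget of $Q$ queries is $\Theta(\beta\delta/\sqrt{\log Q})$. Ignoring the adversary already gives error $\mathcal O(\beta\delta)$, so no efficient algorithm removes the perturbation-dependent floor. The lower bound holds for all randomized algorithms, with unlimited data and identical clients. The matching upper bound is dimension-free. It combines Moreau envelope steps with backtracking, and it extends to black-box training at the cost of a dimension factor.

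## 1. Introduction

FAL trains a shared model on data that remain with the clients, each of which perturbs its own examples to increase the loss (Madry et al., 2018; Zizzo et al., 2020). The resulting objective is non-smooth, and its analyses typically contain a term proportional to the attack radius $\delta$ that does not vanish with more data. A central question is whether a better algorithm can remove such a floor.

Yang et al. (2026) study this question for non-convex losses. Their generalization bound for SGD contains a term proportional to $\delta$, while their Moreau envelope method, FalME, has a bound independent of $\delta$. They also analyze a zeroth-order method, FalZO, for clients with black-box access. All three analyses use the *exact* adversarial loss. A client cannot evaluate this quantity, because it is the global maximum of a non-concave function. Implementations use a local attack such as projected gradient descent (PGD).

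It is not surprising that global maximization is hard. The meaningful question is whether training can reach its own local goal:

> Can one efficiently find a model that is stationary against attacks that are themselves only locally stationary?

Each half of this task takes polynomially many gradient steps when the other variable is fixed. Moreover, every example receives its own perturbation, so the adversary effectively plays a mixed strategy. Hardness results for a single min–max pair therefore do not settle the question. We answer it with matching bounds on the exponent.

- **A lower bound for all algorithms.** Reaching error $\varepsilon$ requires $\exp(\Omega(\beta^2\delta^2/\varepsilon^2))$ sequential steps, in dimension $\mathcal O((\beta\delta/\varepsilon)^4)$. This holds even if the algorithm outputs only a model, and the most favorable randomized local attack is chosen for it afterwards.

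- **A matching algorithm.** A Moreau envelope method that carries attacks back to earlier iterates reaches error $\varepsilon$ with $\exp(\mathcal O(\beta^2\delta^2/\varepsilon^2))$ queries, times a dimension-free polynomial. It needs neither concavity nor an attack oracle, and it applies to both the training and the population objective.

- **The size of the floor.** The optimal error with $Q$ queries is $\Theta(\beta\delta/\sqrt{\log Q})$. Restricting clients to function values changes the query count by at most a dimension factor.

*Table 1.* Results for non-convex adversarial training and min–max optimization.

| Work | Inner problem | Target | Result |
|---|---|---|---|
| Yang et al. (2026), FalME | Solved exactly | Generalization gap | $\delta$-independent bound |
| Sinha et al. (2018); Wang et al. (2019) | Strongly concave | Stationarity | Polynomial |
| Ostrovskii et al. (2021) | Non-concave, radius shrinking with $\varepsilon$ | Stationarity | Polynomial |
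| Bernasconi et al. (2026) | Non-concave | One stationary pair | Exponential lower bound |
| This work | Non-concave, any radius | Stationarity against a randomized local attack | $\exp(\Theta(\beta^2\delta^2/\varepsilon^2))$, up to a polynomial |

## 2. Related Work

**Stability and convergence of adversarial training.** Xing et al. (2021) and Xiao et al. (2022) relate robust overfitting to non-smoothness. Xiao et al. (2024) introduce Moreau envelope training, and Ding et al. (2025) and Yang et al. (2026) treat the federated case. With exact attacks the objective is weakly convex, and stationarity has polynomial complexity (Davis & Drusvyatskiy, 2019; Li & Pan, 2026). With attacks that are globally optimal up to $\gamma$, Jin et al. (2020) obtain a floor $\mathcal O(\sqrt{\beta\gamma})$. A local attack only guarantees $\gamma=\mathcal O(\beta\delta^2)$, which gives the floor $\mathcal O(\beta\delta)$.

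**Non-convex non-concave optimization.** Daskalakis et al. (2021) prove exponential query lower bounds when the constraints couple the two players. The closest work is Bernasconi et al. (2026), who prove an exponential lower bound for finding a stationary pair on a product of cubes. Our lower bound applies to a more permissive solution concept, and for that concept we also prove a matching upper bound. Mangoubi & Vishnoi (2021) and Keswani et al. (2022) give efficient algorithms for different equilibrium notions, in which the minimizer anticipates a restricted response.

**Techniques.** We hide random vectors as in Woodworth & Srebro (2016), and one term of our loss adapts the chain of Carmon et al. (2020). The dyadic bookkeeping is reminiscent of reversible pebbling (Bennett, 1989), which also underlies hardness results for continuous local search (Hubáček & Yogev, 2017). Exponentially long best-response sequences appear in Zhang & Sandholm (2024). The merging step of our algorithm is related to aggregation in bundle methods (Kiwiel, 1983).

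## 3. Problem Setting

There are $N$ clients. We absorb the client index into the example $z$ and write $g(w;z)$ for the loss of a model $w$ in a closed convex set $\mathcal W\subseteq\mathbb R^d$. Perturbations lie in $\Xi=[-\delta,\delta]^{d'}$. The robust risk is

$$F(w)=\mathbb E_{z\sim\mathcal D}\max_{\xi\in\Xi}g(w;z+\xi).$$

Here $\mathcal D$ is either the average of the client distributions or the empirical distribution of the $nN$ training examples. Unmarked norms are Euclidean.

**Assumption 3.1.** For every example $z$, the map $(w,\xi)\mapsto g(w;z+\xi)$ is continuously differentiable on $\mathcal W\times\Xi$ and satisfies:

(a) $0\le g\le B$ and $\|\nabla_wg\|\le L$.

(b) $\|\nabla_wg(w;z+\xi)-\nabla_wg(w';z+\xi)\|\le\beta\|w-w'\|$.

(c) $\|\nabla_wg(w;z+\xi)-\nabla_wg(w;z+\xi')\|\le\beta\|\xi-\xi'\|_\infty$.

(d) $\|\nabla_zg(w;z+\xi)-\nabla_zg(w;z+\xi')\|_1\le\beta\|\xi-\xi'\|_\infty$.

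These are the conditions of Yang et al. (2026) with a common smoothness constant, together with boundedness and smoothness in the input. The added conditions make local attacks efficiently computable.

An algorithm may draw examples from $\mathcal D$. A *query* at $(w,z+\xi)$ returns $g$ and its two gradients. A *step* is a batch of simultaneous queries, such as one gradient evaluation on every client. Computation and communication are free.

### Stationarity against Local Attacks

We measure an attack by the first-order criterion of Wang et al. (2019):

$$\operatorname{gap}(w,z,\xi)=\max_{\xi'\in\Xi}\langle\nabla_zg(w;z+\xi),\xi'-\xi\rangle .$$

An *attack rule* $\pi$ assigns a distribution on $\Xi$ to each example. The rule $\pi=0$ leaves examples unchanged. With expectations over $z\sim\mathcal D$ and $\xi\sim\pi(z)$, define

$$G(w,\pi)=\mathbb E\,g(w;z+\xi),\qquad C(w,\pi)=\mathbb E\operatorname{gap}(w,z,\xi),$$

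$$R(w,\pi)=\beta\big\|w-\Pi_{\mathcal W}\big(w-\nabla_wG(w,\pi)/\beta\big)\big\|.$$

Here $\Pi$ is Euclidean projection, so $R$ is the norm of the projected gradient.

**Definition 3.2.** A pair $(w,\pi)$ is *$\varepsilon$-stationary* if $R(w,\pi)\le\varepsilon$ and $C(w,\pi)\le\varepsilon^2/\beta$. A model $w$ is $\varepsilon$-stationary if such a rule $\pi$ exists.

This is a weak requirement. Every fixed point of full-batch adversarial training with a converged PGD attack is $0$-stationary. By Danskin's theorem, so is every local minimizer of the robust training risk.

*Remark* 3.3. By (c), $R(w,\pi)\le R(w,0)+\beta\delta$ for every rule, including an exact attack. Standard training to accuracy $\varepsilon_0$ therefore yields an $(\varepsilon_0+\beta\delta)$-stationary model. The issue is how far below $\beta\delta$ one can go.

## 4. Complexity Analysis

### 4.1. Lower Bound for All Algorithms

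**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\beta,\delta>0$, let $D\ge1$ be an integer, and let $d=d'=2000D^2$. There is a box $\mathcal W\subset\mathbb R^d$ such that, for every randomized algorithm making fewer than $2^D$ steps of at most $2^D$ queries each, some loss satisfies Assumption 3.1 with $B=\beta\delta^2$ and $L=\beta\delta$, and*

$$\Pr\Big[\text{the output model is }\tfrac{c\beta\delta}{\sqrt D}\text{-stationary}\Big]\le0.1 .$$

*In this instance, every example of every client equals $0$.*

In the hard instance, the model stores the stack of a depth-first search on a binary tree of depth $D$. The attack stores certificates that subtrees are finished. Model steps advance the search and lower the loss, while attack steps certify progress and raise it again. The search can thus continue for $2^D$ steps within a loss range of $\mathcal O(D)$ units.

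A randomized attack can mix the messages "finished" and "unfinished". We arrange for these messages to move different blocks of the model, so that their gradients cannot cancel.

*Remark* 4.3 below discusses the domain. We first relate the theorem to generalization.

*Remark* 4.2. The training and population risks coincide in Theorem 4.1, so neither more data nor better stability helps. The theorem is consistent with the bounds of Yang et al. (2026), which concern the generalization gap. It shows that those bounds cannot be complemented by a perturbation-independent polynomial convergence rate once attacks must be computed from queries.

*Remark* 4.3. The proof also gives three extensions, verified in Appendix C.1.

1. Queries may return derivatives of every order.
2. For a $\beta$-smooth function on a product of two boxes of Euclidean radius $\delta$, finding a pair whose two projected gradients are at most $\varepsilon$ takes $\exp(\Omega(\beta^2\delta^2/\varepsilon^2))$ queries.
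3. The bound holds on $\mathcal W=\mathbb R^d$ if (a) is replaced by $g\ge0$ and $g(0;\cdot)\le\beta\delta^2$.

Some constraint or growth is necessary. For a bounded loss on all of $\mathbb R^d$, one could reach a stationary pair by *maximizing* over both variables.

### 4.2. Moreau Envelope-based Optimization with Backtracking

For a center $u\in\mathcal W$ and a rule $\pi$, let

$$P_{u,\pi}(w)=G(w,\pi)+\beta\|w-u\|^2,\qquad P^*_{u,\pi}=\min_{w\in\mathcal W}P_{u,\pi}(w).$$

The function $P_{u,\pi}$ is $\beta$-strongly convex. With exact attacks, moving the center to the proximal point lowers the envelope value. With local attacks, a stronger attack may appear at the new center and undo the decrease. We then mix that attack into the rule at the *previous* center, which provably raises the value there.

Fix the parameters

$$\eta=\frac{\varepsilon^2}{\beta},\quad \rho=\frac{\varepsilon}{7\beta},\quad \tau=\frac{\beta\rho^2}{36},\quad \alpha=\min\Big\{1,\frac{\eta}{48\beta\delta^2}\Big\},\quad \zeta=\min\Big\{\frac{\alpha\eta}{48},\frac\tau4\Big\}.$$

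The algorithm uses three routines.

**Evaluate$(u,\pi)$** uses SGD and sample averages to return $w\in\mathcal W$, $V\in[0,B]$ and $\widehat C$ such that

$$P_{u,\pi}(w)\le P^*_{u,\pi}+\zeta,\qquad |V-P^*_{u,\pi}|\le\zeta,\qquad |\widehat C-C(w,\pi)|\le\eta/4. \tag{1}$$

**An attack step at $w$** replaces each perturbation $\xi$ by $\xi+\alpha(\xi^+-\xi)$, where $\xi^+\in\Xi$ satisfies

$$\langle\nabla_zg(w;z+\xi),\xi^+-\xi\rangle\ge\operatorname{gap}(w,z,\xi)-\eta/4. \tag{2}$$

With gradient access, we take $\xi^+=\delta\operatorname{sign}(\nabla_zg(w;z+\xi))$.

**Settle$(u,\pi)$** calls Evaluate. If $\widehat C\le3\eta/4$, it returns the *record* $(u,\pi,w,V)$, whose *rank* is $\lfloor V/\tau\rfloor$. Otherwise it appends an attack step at $w$ to $\pi$ and repeats.

---

**Algorithm 1: FAL with a Moreau Stack (FalMS)**

Start with a stack containing Settle$(u_0,0)$, for any $u_0\in\mathcal W$. Let $\ell$ be its rank. Repeat:

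1. Let $(u,\pi,w,V)$ be the top record. If $\|w-u\|\le\rho$, return $(w,\pi)$.
2. Push Settle$(w,0)$.
3. If the new rank is below $\ell$, discard all other records and set $\ell$ to this rank.
4. While the top record $(u_2,\pi_2,\dots)$ has rank at least that of a record $(u_1,\pi_1,\dots)$ directly beneath it, replace both by Settle$(u_1,\tfrac89\pi_1+\tfrac19\pi_2)$.

---

**Theorem 4.4.** *There is an absolute constant $C_0$ such that, under Assumption 3.1 and for every $\varepsilon>0$, FalMS returns an $\varepsilon$-stationary pair with probability at least $0.9$. The numbers of queries and sampled examples are at most*

$$2^{C_0(1+\beta^2\delta^2/\varepsilon^2)}\Big(1+\frac{\beta B+L^2}{\varepsilon^2}\Big)^{C_0}.$$

*Remark* 4.5. Every rule in FalMS is a distribution over lists of model checkpoints. A client attacks an example by drawing a list and taking one attack step at each checkpoint. Raw data therefore stay local, and the returned rule applies to unseen examples.

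*Remark* 4.6. On a training set with $nN\ge(\beta\delta/\varepsilon)^2$, one perturbation per example suffices. Draw these independently from $\pi$. By (c), the model gradient changes by at most $\beta\delta/\sqrt{nN}$ in root mean square, and the expected attack gap is unchanged. By Markov's inequality, the resulting deterministic attack gives a $3\varepsilon$-stationary pair with probability at least $1/2$.

Let $\varepsilon^*(Q)$ be the infimum of the errors achievable with $Q$ queries and success probability $0.9$, uniformly over all dimensions and all instances satisfying Assumption 3.1.

**Theorem 4.7.** *Suppose $B\ge\beta\delta^2$ and $L\ge\beta\delta$, and put $\Lambda=2+(\beta B+L^2)/(\beta\delta)^2$. There is an absolute constant $C_1$ such that, for all $Q\ge\Lambda^{C_1}$,*

$$\varepsilon^*(Q)=\Theta\Big(\frac{\beta\delta}{\sqrt{\log Q}}\Big),$$

*with absolute implied constants.*

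*Remark* 4.8. In the worst case, adversarial training improves on the guarantee of Remark 3.3 by a factor of order $\sqrt{\log Q}$, and no more.

### 4.3. Zeroth-Order Optimization

Theorem 4.1 covers black-box algorithms, since they receive less information. The upper bound also survives.

**Theorem 4.9.** *Suppose Assumption 3.1 holds on a neighborhood of known positive radius around $\mathcal W\times\Xi$, and only values of $g$ can be queried there. Then Theorem 4.4 holds with its query bound multiplied by $\mathcal O(d+d')$.*

## 5. Conclusion

Without an exact attack oracle, non-convex FAL has an optimization floor of order $\beta\delta/\sqrt{\log Q}$, even when the target is stationarity against randomized local attacks. Moreau envelope steps with backtracking attain this floor. Our results are worst-case statements in the query model, and we have not optimized the constants. They show that an efficient perturbation-independent convergence guarantee must use structure of the loss beyond smoothness.

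# A. Notations

| Notation | Description |
|---|---|
| $\beta,\delta,B,L$ | smoothness, attack radius, loss range, Lipschitz constant |
| $G,C,R$ | attacked risk, mean attack gap, projected gradient norm |
| $P_{u,\pi},\ P^*_{u,\pi}$ | proximal objective and its minimum |
| $D,k,s_p$ | tree depth, block dimension and hidden keys of the hard instance |
| $I0,\ I1$ | left and right children of a tree node $I$ |

# B. Some Useful Lemmas

**Lemma B.1.** *Under Assumption 3.1:*

*(i) $|g(w;z+\xi')-g(w;z+\xi)-\langle\nabla_zg(w;z+\xi),\xi'-\xi\rangle|\le\frac\beta2\|\xi'-\xi\|_\infty^2$.*

*(ii) The map $w\mapsto g(w;z+\xi')-g(w;z+\xi)$ is $\beta\|\xi'-\xi\|_\infty$-Lipschitz.*

*(iii) $0\le\operatorname{gap}\le B+2\beta\delta^2$, and $G(w,\pi)\le F(w)\le G(w,\pi)+C(w,\pi)+2\beta\delta^2$.*

*Proof.* Parts (i) and (ii) follow by integrating (d) and (c). Part (iii) follows from (i), (a) and $\|\xi'-\xi\|_\infty\le2\delta$. ∎

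**Lemma B.2** (Hoeffding's inequality). *If $s$ is uniform on $\{\pm k^{-1/2}\}^k$, then $\Pr[\langle x,s\rangle\ge t]\le\exp(-kt^2/(2\|x\|^2))$ for $t>0$.*

**Lemma B.3.** *Let $K$ be closed and convex with diameter at most $2$. Let $x,x'\in K$, $\|q\|\le\beta_0$ and $x^+=\Pi_K(x-q/\beta_0)$. Then $\langle q,x'-x\rangle\ge-3\beta_0\|x-x^+\|$.*

*Proof.* Optimality of the projection gives $\langle q,x'-x^+\rangle\ge\beta_0\langle x-x^+,x'-x^+\rangle\ge-2\beta_0\|x-x^+\|$. Add $\langle q,x^+-x\rangle\ge-\beta_0\|x-x^+\|$. ∎

**Lemma B.4** (Lacoste-Julien et al., 2012). *Let $P$ be $\beta$-strongly convex on a compact convex set, with unbiased stochastic gradients of norm at most $M$. After $s$ steps of projected SGD with step sizes $2/(\beta(t+1))$, the average of the iterates with weights proportional to $t$ has expected suboptimality at most $2M^2/(\beta(s+1))$.*

A gradient bias enters the one-step inequality behind this lemma only through its inner product with $w_t-w^*$. A bias of norm at most $b$ therefore adds at most $b$ times the diameter to the bound.

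# C. Proofs of Main Results

## C.1. Proof of Theorem 4.1

**Step 1: the construction.** Let $k=1000D$ and $\mathbb B=[-k^{-1/2},k^{-1/2}]^k$. Draw *keys* $s_0,\dots,s_{2^D-1}$ independently and uniformly from the vertices of $\mathbb B$. These are unit vectors. By Lemma B.2, with probability at least $1-4^De^{-5D}\ge0.97$,

$$|\langle s_p,s_q\rangle|\le0.1\qquad\text{for all }p\ne q. \tag{3}$$

We assume (3) in Steps 1–4.

A *node* of depth $j\in\{0,\dots,D\}$ is a dyadic interval $I=[l(I),r(I))\subseteq[0,2^D)$ of length $2^{D-j}$. Its halves are its children $I0$ and $I1$. We call $I$ *rightmost* if $r(I)=2^D$. We say that $J$ lies *to the right of* $I$ if $l(J)\ge r(I)$.

The variables $x$ and $y$ each have $2D$ blocks in $\mathbb R^k$: a left block and a right block for each depth $1,\dots,D$. A non-root node $I$ uses the block $b(I)$ given by its depth and by whether it is a left or right child. The domain is $\mathbb B^{2D}\times\mathbb B^{2D}$. For use in Remark 4.3, we allow the blocks of $x$ to be any vectors of norm at most $1.05$, except in Step 4. Set

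$$u_I=\langle x_{b(I)},s_{l(I)}\rangle,\qquad v_I=\langle y_{b(I)},s_{r(I)}\rangle,$$

with the conventions $u_{\rm root}=1$ and $v_I=0$ for rightmost $I$.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the *gates*

$$h(t)=\chi(20(t-0.8)),\qquad H(t)=\chi(20(t-0.85))^2 .$$

Since $H'=\mathcal O(\sqrt H)$, there is an absolute constant $A\ge1$ such that

$$H'-0.1AH\le0.01 . \tag{4}$$

The hard function is $\Gamma=\Phi+\lambda\Psi$, where $\lambda\in(0,1]$ is a small absolute constant and

$$\Phi=-\sum_{I\text{ not a leaf}}H(u_I)\,(1-H(v_I))\,(2+u_{I0})+\sum_{I\text{ not a leaf}}H(u_{I0})\,H(v_{I0})\,(2-u_{I1}),$$

$$\Psi=\sum_{I\text{ not rightmost}}h(u_I)\,t_I\,(1+v_I).$$

The factor $t_I$ is

$$t_I=\sum_{\substack{J\text{ to the right of }I\\ |\operatorname{depth}J-\operatorname{depth}I|\le1}}h(u_J)\;+\;\begin{cases}1,&I\text{ is a leaf},\\ h(u_{I1})\,h(v_{I1}),&\text{otherwise.}\end{cases}$$

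By (3), $1.05\|s_p+s_q\|<1.6$ for $p\neq q$. Hence

$$\text{each block contains at most one node with }u_I\ge0.8. \tag{5}$$

Expand the factors $t_I$. By (5), only $\mathcal O(1)$ terms per depth are nonzero near any given point. Each term is a fixed smooth function of at most four inner products with unit vectors, taken in blocks of equal or adjacent depths. The Hessian is therefore block-banded with bounded blocks.

It follows that there is an absolute constant $\beta_0\ge1$, independent of $\lambda$, such that both $\Gamma$ and $\Psi$ have:

- absolute value at most $\beta_0D$;
- gradient blocks of norm at most $\beta_0$;
- Hessian operator norm at most $\beta_0$.

**Step 2: what a local attack must do.** Fix $x$. Call $I$ *present* if $u_I\ge0.85$ and *held* if $u_I\ge0.9$. A node that is not present has $H(u_I)=H'(u_I)=0$. Given $y$, call $I$ *closed* if $H(v_I)=1$.

Every term of $\Gamma$ is nondecreasing in each $v_I$, and every term containing $v_I$ has a factor $h(u_I)$ or $H(u_I)$. Let $I$ be present and not rightmost. By (5),

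$$\nabla_{y_{b(I)}}\Gamma=\kappa_Is_{r(I)}\qquad\text{for some }\kappa_I\ge\lambda t_I .$$

Define the *gap of block $b$* as $\max_{y'\in\mathbb B}\langle\nabla_{y_b}\Gamma,y'-y_b\rangle$. The gap of block $b(I)$ is then $\kappa_I(1-v_I)$.

Call $y$ *good* if every block has gap at most $\lambda/10$. For good $y$, the condition $t_I\ge1$ forces $v_I\ge0.9$. Thus a present node $I$ is closed in each of the following situations:

- **(R1)** $I$ is a leaf other than the last leaf.
- **(R2)** $I1$ is present and $H(v_{I1})>0$.
- **(R3)** Some present node, whose depth differs from that of $I$ by at most one, lies to the right of $I$.

In each situation $I$ is automatically not rightmost.

**Step 3: a common descent direction.** For a non-root node $J$, let $e_J$ equal $s_{l(J)}-x_{b(J)}$ on block $b(J)$ and zero elsewhere. Write $\partial_J\Phi=\langle\nabla_x\Phi,e_J\rangle$. If $J$ is not held, then $u_J$ increases along $e_J$ at rate $1-u_J\ge0.1$. If another node $J'$ of that block is present, then $u_{J'}$ decreases along $e_J$, by (3).

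**Lemma C.1.** *Suppose the last leaf is not held. There is a vector $e$, depending on $x$ but not on $y$, such that $\langle\nabla_x\Phi(x,y),e\rangle\le-0.09$ for every good $y$. It is a nonnegative combination of the vectors $e_J$ with total weight at most $A+2$.*

*Proof.* Walk down from the root. Stop at the current node if any of the following holds:

- it is a leaf;
- neither of its children is held;
- a present node one level deeper lies to its right.

Otherwise move to its right child if that child is held, and to its left child if not. All visited nodes are held. Let $I$ be the final node. Fix a good $y$ and put $\theta=H(v_I)$. If $I$ is rightmost, then $\theta=0$.

Suppose $I$ is not rightmost. Let $K$ be the deepest left child on the walk, possibly $I$ itself. Its sibling $K'$ is not held. We claim that

$$\partial_{K'}\Phi\le-0.1\,H(v_K)\le-0.1\,\theta. \tag{6}$$

The second inequality is trivial if $K=I$ or $\theta=0$. Otherwise, (R2) closes the ancestors of $I$ one at a time, up to and including $K$.

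For the first inequality, consider the terms involving block $b(K')$. In the second sum of $\Phi$, only $H(u_K)H(v_K)(2-u_{K'})$ contributes, by (5). Its derivative is at most $-0.1H(v_K)$.

In the first sum, only the term of a present node $J$ in block $b(K')$ can contribute. If $J=K'$, its derivative is nonpositive. Otherwise $J$ lies outside the parent of $K$. It cannot lie to the right of that parent, because the walk did not stop there. So $K$ lies to the right of $J$. Then (R3) closes $J$, and its term contributes zero. This proves (6).

*Case 1: $I$ is a leaf, or a present node at the depth of $I$ or one level deeper lies to the right of $I$.* Then $I$ is not rightmost, and (R1) or (R3) gives $\theta=1$. Take $e=e_{K'}$ and apply (6).

*Case 2: otherwise.* Then $I$ is not a leaf and neither child is held. Consider a present node at the depth of $I$ or one level deeper, other than $I$, $I0$ and $I1$. It lies to the left of $I$, so it is closed by (R3).

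The derivative $\partial_{I0}\Phi$ has three kinds of contributions.

1. First-sum terms at the depth of $I$. The term of $I$ contributes at most $-0.1(1-\theta)$. Every other node at this depth is closed or not present, and contributes zero.
2. Terms gated by a present node $J\ne I0$ in block $b(I0)$. Such a node is closed, so its first-sum term vanishes. Its second-sum term has nonpositive derivative, because $u_J$ decreases.
3. Terms gated by $I0$, if it is present. Its first-sum term has nonpositive derivative. Its second-sum term contributes
$$H'(u_{I0})(1-u_{I0})H(v_{I0})(2-u_{I1})\le H'(u_{I0})H(v_{I0}),$$
since $0.15\cdot3.05<1$.

Therefore

$$\partial_{I0}\Phi\le-0.1(1-\theta)+H'(u_{I0})H(v_{I0}). \tag{7}$$

If $I0$ is present, then also

$$\partial_{I1}\Phi\le-0.1\,H(u_{I0})H(v_{I0}). \tag{8}$$

Indeed, by (5), the only contributing second-sum term is the one gated by $I0$. A present node in block $b(I1)$ is either $I1$, whose first-sum term has nonpositive derivative, or a closed node, whose term vanishes.

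Take

$$e=e_{I0}+A\,\mathbf 1\{I0\text{ present}\}\,e_{I1}+\mathbf 1\{I\text{ not rightmost}\}\,e_{K'} .$$

By (4) and (6)–(8), the derivative along $e$ is at most $-0.1(1-\theta)+0.01-0.1\theta=-0.09$. The walk and the case distinction depend only on $x$. ∎

Choose $\lambda=0.01/(3\beta_0(A+2))$. Since $\|e_J\|\le3$, Lemma C.1 gives $\langle\nabla_x\Gamma,e\rangle\le-0.08$ for good $y$. For every $y$, this derivative is at most $3\beta_0(A+2)$.

Now let $y$ be random, and suppose the expected sum of its block gaps is at most $c_1$. By Markov's inequality, $y$ fails to be good with probability at most $10c_1/\lambda$. For a sufficiently small absolute constant $c_1$, we obtain

$$\langle\mathbb E\nabla_x\Gamma(x,y),e\rangle\le-0.05\qquad\text{whenever the last leaf is not held.} \tag{9}$$

**Step 4: scaling.** Put $\sigma=\delta/\sqrt{2D}$ and $\mathcal W=\sigma\mathbb B^{2D}$. For the example $z=0$, define

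$$g(w;\xi)=\frac{\beta\sigma^2}{\beta_0}\big(\Gamma(x,y)+\beta_0D\big),\qquad x=\frac w\sigma,\quad y=\frac{\xi}{\delta\sqrt k}.$$

As a function of $(w,\sigma y)$, this loss is $\beta$-smooth in the Euclidean norm. Since $\|\sigma y-\sigma y'\|\le\|\xi-\xi'\|_\infty$, conditions (b)–(d) hold. Step 1 also gives $0\le g\le\beta\delta^2$ and $\|\nabla_wg\|\le\beta\delta$.

Suppose $(w,\pi)$ is $\varepsilon$-stationary with $\varepsilon=c_2\beta\sigma$. In the variables $(x,y)$, the expected sum of block gaps is at most $\beta_0c_2^2$. Moreover, $q=\mathbb E\nabla_x\Gamma$ satisfies

$$\|x-\Pi_{\mathbb B^{2D}}(x-q/\beta_0)\|\le c_2 .$$

Projection acts blockwise, so Lemma B.3 gives $\langle q,e_J\rangle\ge-3\beta_0c_2$ for every $J$. For a sufficiently small absolute constant $c_2$, this contradicts (9) unless the last leaf is held. With $c=c_2/\sqrt2$, we conclude:

$$\text{every }(c\beta\delta/\sqrt D)\text{-stationary model has a block with }\langle x_b,s_{2^D-1}\rangle\ge0.9. \tag{10}$$

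**Step 5: each step reveals one key.** Say that $(x,y)$ *touches* a key if one of its blocks has inner product at least $0.8$ with that key. Let $\Gamma^{(p)}$ be $\Gamma$ with every key of index greater than $p$ replaced by zero.

We claim that if $(x,y)$ touches no key of index at least $p$, then $\Gamma=\Gamma^{(p)}$ near $(x,y)$. Near this point, every gate that uses a key of index at least $p$ vanishes in both functions. Thus all gates agree, and every nonzero gate, apart from the constant root gate, uses an index below $p$. It remains to check that the linear factor of each nonzero term uses an index at most $p$.

- The factor $2+u_{I0}$ uses $l(I)$. This is the index of the gate $H(u_I)$, or $0$ if $I$ is the root.
- The factor $2-u_{I1}$ uses $l(I1)=r(I0)$, the index of the gate $H(v_{I0})$.
- The factor $1+v_I$ uses $r(I)$. For the three kinds of summands in $t_I$, we have respectively $r(I)\le l(J)<p$, $r(I)=l(I)+1\le p$, and $r(I)=r(I1)<p$.

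This proves the claim.

Now simulate the algorithm, answering step $p=0,1,\dots$ with $\Gamma^{(p)}$. Treat its output as one more step, whose index is at most $2^D-1$. The points of step $p$ are independent of all keys of index at least $p$. By Lemma B.2 and a union bound over steps, queries, blocks and keys, the probability that some point touches such a key is at most

$$4D\cdot8^De^{-250D}<0.01 .$$

Outside this event, the claim shows by induction that the simulated and real executions coincide, and the output does not touch $s_{2^D-1}$.

With probability at least $0.96$, therefore, (3) holds and the output violates the condition in (10). By averaging, some fixed choice of keys satisfying (3) makes the algorithm fail with probability at least $0.9$. ∎

**Verification of Remark 4.3.** For the first extension, the functions in Step 5 agree on a neighborhood, so all their derivatives agree.

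For the second, use the variables $(w,\sigma y)$, each of which ranges over a box of radius $\delta$. By Lemma B.3 applied to $-\nabla_y\Gamma$, a projected gradient of norm at most $c_2\beta\sigma$ in the second variable makes $y$ good when $c_2$ is small. The rest of the proof is unchanged.

For the third, let $\omega:\mathbb R^k\to\mathbb R^k$ be a smooth radial map with bounded first and second derivatives. Choose it to be the identity on the ball of radius $1.01$, with image in the ball of radius $1.05$. Applying it blockwise, replace $\Gamma$ by

$$\Gamma(\omega(x),y)+A'\operatorname{dist}(x,\mathbb B^{2D})^2$$

for a large absolute constant $A'$. If some block is at distance at least $0.01$ from $\mathbb B$, the penalty makes the mean gradient have norm at least $1$. Otherwise $\omega$ is locally the identity, and the convex penalty has nonpositive derivative along every $e_J$. Thus (9) holds and bounds the mean gradient away from zero. Rescale as in Step 4 with a larger $\beta_0$, and apply Step 5 to $\omega(x)$. ∎

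## C.2. Proof of Theorem 4.4

We first assume that every call to Evaluate satisfies (1). Let $w^*$ minimize $P_{u,\pi}$. Strong convexity gives $\frac\beta2\|w-w^*\|^2\le\zeta$. Combining strong convexity with $\|w'-w\|^2\le2\|w'-w^*\|^2+2\|w-w^*\|^2$, we obtain

$$P_{u,\pi}(w')\ge V-2\zeta+\tfrac\beta4\|w'-w\|^2\qquad\text{for all }w'\in\mathcal W. \tag{11}$$

**Step 1: Settle terminates.** If $\widehat C>3\eta/4$, then $C(w,\pi)>\eta/2$. Let $\pi'$ be the rule after the attack step. This step moves each perturbation by at most $2\alpha\delta$ in the $\ell_\infty$ norm. By (2) and Lemma B.1(i),

$$G(w,\pi')-G(w,\pi)\ge\alpha\eta/4-2\alpha^2\beta\delta^2 .$$

For $w'\in\mathcal W$, put $s=\|w'-w\|$. By Lemma B.1(ii) and (11),

$$\begin{aligned}P_{u,\pi'}(w')&\ge V-2\zeta+\tfrac\beta4s^2-2\alpha\beta\delta s+\tfrac{\alpha\eta}4-2\alpha^2\beta\delta^2\\&\ge V-2\zeta+\tfrac{\alpha\eta}4-6\alpha^2\beta\delta^2\\&\ge V-2\zeta+\tfrac{\alpha\eta}8 .\end{aligned}$$

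The next value is therefore at least $V+\alpha\eta/16$. Hence Settle never decreases $V$ and makes at most $1+16B/(\alpha\eta)$ evaluations. Every returned record satisfies $C(w,\pi)\le\eta$.

**Step 2: merging raises the rank.** Consider consecutive records $(u_1,\pi_1,w_1,V_1)$ and $(u_2,\pi_2,w_2,V_2)$. They satisfy $u_2=w_1$ and $t:=\|w_1-u_1\|>\rho$. This holds after a push, and it is preserved by a merge because a merge keeps the lower record's center.

If these records are merged, then $V_2>V_1-\tau$. Let $\pi=\frac89\pi_1+\frac19\pi_2$. For $w'\in\mathcal W$, put $s=\|w'-w_1\|$. Applying (11) to both records gives

$$\begin{aligned}P_{u_1,\pi}(w')&=\tfrac89P_{u_1,\pi_1}(w')+\tfrac19P_{w_1,\pi_2}(w')+\tfrac\beta9\big(\|w'-u_1\|^2-s^2\big)\\&\ge V_1-\tfrac\tau9-2\zeta+\tfrac\beta9\big(2s^2-2st+t^2\big)\\&\ge V_1-\tfrac\tau9-2\zeta+\tfrac{\beta t^2}{18}.\end{aligned}$$

Since $\beta t^2/18\ge2\tau$ and $\zeta\le\tau/4$, the first evaluation of $(u_1,\pi)$ has value at least $V_1+\tau$. By Step 1, the merged record has strictly larger rank than the lower record that it replaces.

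**Step 3: the stack is a binary counter.** Call a period during which $\ell$ is unchanged an *epoch*. At the start of each iteration, ranks are at least $\ell$ and strictly decrease from bottom to top. Within an epoch, the bottom record has a fixed center $u$, and its initial rank is $\ell$.

Let $M(u)=\min_{w\in\mathcal W}\{F(w)+\beta\|w-u\|^2\}$ be the Moreau envelope of the true robust risk. By Lemma B.1(iii) and (1), every record centered at $u$ satisfies

$$M(u)-\eta-2\beta\delta^2-2\zeta\le V\le M(u)+\zeta .$$

At the start of each iteration, all ranks therefore lie in $[\ell,\ell+m]$, where

$$m=\Big\lceil\frac{\eta+2\beta\delta^2+3\zeta}{\tau}\Big\rceil=\mathcal O\Big(1+\frac{\beta^2\delta^2}{\varepsilon^2}\Big).$$

At these times, consider the integer

$$Z=\sum_{\text{records}}2^{\,\text{rank}-\ell}\in[1,2^{m+1}-1].$$

Every iteration that stays in the epoch increases $Z$. If there is no merge, it adds a term. Otherwise, let $j$ be the rank of the deepest old record that is removed. The removed old records contribute less than $2^{j+1-\ell}$, because their ranks are distinct and at most $j$. By Step 2, their replacement contributes at least $2^{j+1-\ell}$.

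Each epoch thus has at most $2^{m+1}$ iterations. There are at most $1+B/\tau$ epochs, since $\ell$ decreases through nonnegative integers. There are no more merges than pushes. The total number of evaluations is at most

$$E=\Big\lceil\big(1+2^{m+2}(1+B/\tau)\big)\big(1+16B/(\alpha\eta)\big)\Big\rceil.$$

**Step 4: the output is stationary.** The final record has $C(w,\pi)\le\varepsilon^2/\beta$ and $\|w-u\|\le\rho$. Also $\|w-w^*\|\le\sqrt{2\zeta/\beta}\le\rho$. The optimality condition for $w^*$ is

$$w^*=\Pi_{\mathcal W}\big(w^*-\nabla_wG(w^*,\pi)/\beta-2(w^*-u)\big).$$

Since projection is nonexpansive, $R(w^*,\pi)\le2\beta\|w^*-u\|\le4\beta\rho$. The function $R(\cdot,\pi)$ is $3\beta$-Lipschitz, so $R(w,\pi)\le7\beta\rho=\varepsilon$.

**Step 5: implementing Evaluate.** Stop the algorithm if it needs more than $E$ evaluations. Every rule is then a distribution over lists of at most $E$ checkpoints. Drawing a fresh example, attacking it and querying the result costs at most $E+1$ queries.

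Since $\beta\|w^*-u\|^2\le P^*_{u,\pi}\le B$, we may run SGD on the part of $\mathcal W$ within distance $\sqrt{B/\beta}$ of $u$. There the stochastic gradients have norm at most $L+2\sqrt{\beta B}$. By Lemma B.4 and Markov's inequality,

$$\mathcal O\big(1+E(L^2+\beta B)/(\beta\zeta)\big)$$

samples give suboptimality at most $\zeta/2$, except with probability $1/(30E)$.

By Chebyshev's inequality and Lemma B.1(iii), a further

$$\mathcal O\big(1+EB^2/\zeta^2+E(B+\beta\delta^2)^2/\eta^2\big)$$

samples estimate $P_{u,\pi}(w)$ within $\zeta/2$ and $C(w,\pi)$ within $\eta/8$. Each estimate fails with probability at most $1/(30E)$. Clipping the first estimate to $[0,B]$ gives (1).

By a union bound, all evaluations succeed with probability at least $0.9$. The total cost is polynomial in $E$, $1+(\beta B+L^2)/\varepsilon^2$ and $1+\beta^2\delta^2/\varepsilon^2$. This gives the stated bound. ∎

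## C.3. Proof of Theorems 4.7 and 4.9

For the lower bound in Theorem 4.7, apply Theorem 4.1 with $D=\lceil\log_2(Q+1)\rceil$.

For the upper bound, assume $C_0\ge1$ and choose $\varepsilon$ so that $\beta^2\delta^2/\varepsilon^2=(\log_2Q)/(2C_0)$. The cost in Theorem 4.4 is then at most

$$2^{C_0}\sqrt Q\,(1+\Lambda\log_2Q)^{C_0}.$$

This is at most $Q$ whenever $Q\ge\Lambda^{C_1}$, for a sufficiently large absolute constant $C_1$.

For Theorem 4.9, replace each gradient query by coordinate finite differences with increment $\nu$. This uses $d+d'+1$ values. The error in $\nabla_wg$ is at most $\beta\nu\sqrt d$ in the Euclidean norm, and the error in $\nabla_zg$ is at most $\beta\nu d'$ in the $\ell_1$ norm.

Choose $\nu$ smaller than the radius of the neighborhood, and small enough that

$$2\delta\beta\nu d'\le\eta/8,\qquad \beta\nu\sqrt d\le\sqrt{\beta B},\qquad 2\beta\nu\sqrt{dB/\beta}\le\zeta/(120E).$$

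The first inequality ensures that $\delta$ times the sign of the estimated input gradient satisfies (2). It also ensures that estimated gaps have bias at most $\eta/8$. The other two inequalities preserve the SGD guarantee of Step 5 after a constant-factor increase in its sample size, by the comment following Lemma B.4. Thus (1) and (2) hold, and the proof of Theorem 4.4 applies. ∎
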